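\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}

\title{Entropy bounds for Vitali total variation\\ with additional mixed derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

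\begin{document}
\maketitle

\begin{abstract}
We consider periodic functions of $d\ge2$ variables that have mean zero in each variable and
$q$-th order Vitali total variation at most one. Their $L_2$-entropy is known to be of order
$\epsilon^{-1/q}\log^{d-1+1/(2q)}(1/\epsilon)$. We ask how far the log-terms can be reduced by
also bounding other partial derivatives of order $qd$ in $L_1$. For $d\ge3$, adding the two
derivatives obtained by moving one differentiation between the first two variables gives
entropy of exact order
$$\epsilon^{-1/q}\log^{d-2+\frac1{4q}}(1/\epsilon).$$
The lower bound comes from a random Riesz product whose direction of oscillation performs a
random walk. A simpler version of the construction shows that nothing is gained as long as
$(q,\ldots,q)$ is a vertex of the convex hull of the multi-indices involved. Up to powers of
$\log\log(1/\epsilon)$, we determine the entropy for every choice of additional derivatives
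when $d\le3$, and in all dimensions along a chain of classes leading from Vitali total
variation to the isotropic Sobolev class.
\end{abstract}

\noindent{\it MSC:} Primary 41A46; secondary 41A63, 60G15.\\
{\it Keywords:} entropy, laminate, Leighton--Shor theorem, mixed derivative, Riesz product,
Vitali total variation.

\section{Introduction}

Let $d\ge2$, $q\in\Nat$ and $\q:=(q,\ldots,q)$. Let $S$ be a set of multi-indices of order
$qd$ that contains $\q$, and
$$\F_S:=\bigl\{f:\ \|D^\alpha f\|_1\le1\ \text{for all }\alpha\in S\bigr\},$$
where $f$ runs through the periodic functions of $d$ variables with mean zero in each variable.
We study the entropy $\Ent(\epsilon,\F_S)$ of this class in $L_2$.

The quantity $\|D^\q f\|_1$ is the $q$-th order Vitali total variation of $f$. Working on the
cube, van de Geer \cite[Corollary 6.1]{vdG} regards its unit ball as an absolute convex hull
of tensors and obtains the entropy bound
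\begin{equation}\label{vitali.equation}
\epsilon^{-1/q}\,\log^{d-1}(1/\epsilon)\,\log^{\frac1{2q}}(1/\epsilon).
\end{equation}
She conjectures that her bounds contain superfluous log-terms. For (\ref{vitali.equation}) it is
now known that they do not: this is the exact order of $\Ent(\epsilon,\F_{\{\q\}})$. See
\cite{KT} for $d=2$ and \cite[Theorem 3.2]{MT} for $d\ge3$. The latter result rests on the
solution in \cite{BNU} of the small ball problem for the Brownian sheet; see also
\cite{Wengiel}.

An improvement of (\ref{vitali.equation}) therefore requires a smaller class. A natural
candidate appears in \cite[Section 7]{vdG}, where Vitali total variation is compared with
the collection of \emph{all} partial derivatives of order $qd$. Bounding all of them gives
entropy of order $\epsilon^{-1/q}$, see \cite{BS}. So the derivatives missed by Vitali total
variation affect only the log-terms. We ask which of them one needs in order to remove which
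log-term.

The two log-terms in (\ref{vitali.equation}) have different origins. The first counts dyadic
frequency blocks, and is also there when $D^\q f$ is bounded in $L_2$. For general $S$ it
becomes $\log^\nu(1/\epsilon)$, where the integer $\nu$ can be read off from the convex hull
of $S$. The second is caused by the $L_1$-norm, and enters in \cite{vdG} through Maurey's
lemma. One might expect that it is either present in full or absent. Our main result is that
there is a third possibility: exactly its square root can remain.

\begin{example}\label{chain.example}
For $m=1,\ldots,d$, let $S_m$ consist of all multi-indices $\alpha$ of order $qd$ with
$\alpha_i=q$ for $i>m$. Then $S_1=\{\q\}$, and $S_d$ contains all multi-indices of order $qd$.
For $d\ge3$ the entropy of $\F_{S_m}$ is $\epsilon^{-1/q}\log^\ell(1/\epsilon)$, with
$$\begin{array}{c|ccc}
 & m=1 & m=2 & 3\le m\le d\\ \hline
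\ell & d-1+\frac1{2q} & d-2+\frac1{4q} & d-m
\end{array}$$
This holds up to constants for $m\in\{1,2,d\}$, and up to a power of $\log\log(1/\epsilon)$
for the other $m$. The cases $m=1$ and $m=d$ are the known results quoted above.
\end{example}

\begin{example}\label{edges.example}
Let $d=3$ and $q=2$, and compare
$$S=\{(3,1,2),(2,2,2),(1,3,2)\},\qquad S'=\{(3,3,0),(2,2,2),(1,1,4)\}.$$
Both convex hulls are segments with midpoint $\q$, and both have $\nu=1$. Yet the entropy of
$\F_S$ is of order $\epsilon^{-1/2}\log^{9/8}(1/\epsilon)$, while that of $\F_{S'}$ is
$\epsilon^{-1/2}\log(1/\epsilon)$ up to a power of $\log\log(1/\epsilon)$.
\end{example}

We are not aware of an earlier occurrence of the exponent $1/(4q)$ for classes of mixed
smoothness; \cite{DTU} is a survey of that area. The proofs do use several known ideas.
Riesz products were applied to entropy lower bounds in \cite{Tem}. Superposing nearly
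one-dimensional oscillations is the method of laminates, which is used in \cite{CFM} for
$L_1$ non-inequalities of the type found by Ornstein \cite{Orn}. Our count of correlated pairs
of points parallels the count of dyadic hulls in \cite{BNU}. The sharp upper bound is derived
from the theorem of Leighton and Shor \cite{LS}, in the Gaussian form given in \cite{DW}; our
$1/4$ is their exponent $3/4$ minus $1/2$. The other upper bounds adapt a construction of
Uchiyama \cite{Uch}, and use Riesz products with imaginary coefficients as in \cite{Hal}. As in
\cite{vdG}, we pass from local to global entropy in the manner of \cite{YB}.

The main work is in the lower bound. There all derivatives of order $2q$ in two variables have
to be kept bounded in $L_1$ simultaneously, and no logarithmic factor may be lost.

\subsection{Organization of the paper}
Section \ref{notation.section} fixes the notation. The lower bounds are stated in Section
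\ref{lower.section} and the upper bounds in Section \ref{upper.section}. Section
\ref{conclusion.section} discusses what remains open. The proofs are in Sections
\ref{prooflower.section}, \ref{proofsharp.section} and \ref{proofexponent.section}.

\section{Notation and definitions}\label{notation.section}

Let $\Tor:=\R/\Z$. The norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$
refer to Lebesgue measure. The Euclidean norm of a vector is $\|\cdot\|$, and
$e_1,\ldots,e_d$ are the unit vectors. We put $|\alpha|:=\sum_i\alpha_i$ and
$D^\alpha:=\partial_1^{\alpha_1}\cdots\partial_d^{\alpha_d}$ for $\alpha\in\Nat_0^d$, and
$[a:b]:=[a,b]\cap\Z$. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$, as well as
$c$ and $C$, depend only on $d$, $q$ and $S$. Entropy bounds are meant for all sufficiently
small $\epsilon$.

Throughout, $\q\in S\subset\{\alpha\in\Nat_0^d:|\alpha|=qd\}$. Let $\mathcal C$ be the space of
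smooth real functions on $\Tor^d$ with $\hat f(\xi)=0$ whenever $\xi_1\cdots\xi_d=0$. These are
the smooth functions orthogonal to the null space of $D^\q$. We set
$$\|f\|_S:=\max_{\alpha\in S}\|D^\alpha f\|_1,\qquad
\F_S:=\{f\in\mathcal C:\|f\|_S\le1\}.$$
The entropy $\Ent(\epsilon,\F_S)$ is the logarithm of the least number of closed $L_2$-balls of
radius $\epsilon$ covering $\F_S$. It does not change if $\F_S$ is replaced by its closure.
That closure is compact, because $|\hat f(\xi)|\le\prod_i|\xi_i|^{-q}$ on $\F_S$.

\begin{definition}
Take the face of the polytope $\operatorname{conv}(S)$ that has $\q$ in its relative interior.
We let $\V(S)$ be the linear space parallel to this face, and $\nu:=d-1-\dim\V(S)$.
\end{definition}

Thus $\V(S)=\{0\}$ means that $\q$ is a vertex. In Example \ref{chain.example} one has
$\V(S_m)^\bot=\{s:s_1=\cdots=s_m\}$ and $\nu=d-m$.

\begin{definition}
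We say that $S$ has \emph{log-exponent} $\ell$ if for some constant $C$
$$\epsilon^{-1/q}\log^\ell(1/\epsilon)\lesssim\Ent(\epsilon,\F_S)\lesssim
\epsilon^{-1/q}\log^\ell(1/\epsilon)\,\bigl(\log\log(1/\epsilon)\bigr)^C.$$
\end{definition}

\section{Lower bounds for the entropy}\label{lower.section}

\begin{theorem}\label{lower.theorem}
{\rm(i)} If $d\ge3$ and $\V(S)=\spn(e_1-e_2)$, then
$$\Ent(\epsilon,\F_S)\gtrsim\epsilon^{-1/q}\log^{d-2+\frac1{4q}}(1/\epsilon).$$
{\rm(ii)} If $d\ge2$ and $\V(S)=\{0\}$, then
$$\Ent(\epsilon,\F_S)\gtrsim\epsilon^{-1/q}\log^{d-1+\frac1{2q}}(1/\epsilon).$$
\end{theorem}

For $S=\{\q\}$, part (ii) is the known result of \cite{KT,MT}. Since
$\F_S\subset\F_{\{\q\}}$, part (ii) shows that (\ref{vitali.equation}) is the exact order
whenever $\q$ is a vertex. For instance, nothing is gained by adding all multi-indices of
order $qd$ that are lexicographically larger than $\q$.

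\begin{remark}
Here is the heuristic behind part (i). We multiply $T\asymp\log(1/\epsilon)$ factors that
oscillate in the first two variables on finer and finer scales. Each factor oscillates in a
direction within an angle $1/L$ of the current direction of the product. Such a turn costs
about $L^{-2}$ in $L_1$, so we can afford $L=\sqrt T$. At a given point only a fraction $1/L$
of the directions is in use, but which fraction depends on the other $d-2$ variables. Averaging
locally over these leaves a field that contains all directions and has $L_2$-norm
$\sqrt{T/L}=T^{1/4}$.
\end{remark}

\section{Upper bounds and log-exponents}\label{upper.section}

\begin{theorem}\label{sharp.theorem}
If $d\ge3$ and $S$ contains $\q+e_1-e_2$ and $\q-e_1+e_2$, then
$$\Ent(\epsilon,\F_S)\lesssim\epsilon^{-1/q}\log^{d-2+\frac1{4q}}(1/\epsilon).$$
\end{theorem}

Together with Theorem \ref{lower.theorem} this gives our main result.

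\begin{corollary}\label{main.corollary}
Let $d\ge3$ and $\{\q,\q+e_1-e_2,\q-e_1+e_2\}\subset S\subset S_2$. Then
$$\Ent(\epsilon,\F_S)\asymp\epsilon^{-1/q}\log^{d-2+\frac1{4q}}(1/\epsilon).$$
\end{corollary}

More cases can be settled if powers of $\log\log(1/\epsilon)$ are disregarded.

\begin{theorem}\label{exponent.theorem}
The log-exponent of $S$ exists and equals
\begin{itemize}
\item[\rm(a)] $d-2+\frac1{4q}$, if $d\ge3$ and $\V(S)=\spn(e_1-e_2)$;
\item[\rm(b)] $d-m$, if $S=S_m$ with $3\le m\le d-1$;
\item[\rm(c)] $1$, if $d=3$ and $\V(S)$ is spanned by one vector without zero coordinates;
\item[\rm(d)] $0$, if $\nu=0$.
\end{itemize}
\end{theorem}

The vectors in $\V(S)$ have coordinate sum zero. So for $d\le3$, up to a permutation of the
variables, Theorems \ref{lower.theorem} and \ref{exponent.theorem} cover every $S$.

\begin{corollary}\label{three.corollary}
For $d=2$ the log-exponent is $1+\frac1{2q}$ if $\q$ is a vertex of $\operatorname{conv}(S)$,
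and $0$ otherwise. For $d=3$ it is given by the following table.
\begin{center}\rm
\begin{tabular}{l|c}
face having $\q$ in its relative interior & log-exponent\\ \hline
a vertex & $2+1/(2q)$\\
an edge parallel to some $e_i-e_j$ & $1+1/(4q)$\\
any other edge & $1$\\
a two-dimensional face & $0$
\end{tabular}
\end{center}
\end{corollary}

\section{Conclusion}\label{conclusion.section}

How far (\ref{vitali.equation}) can be improved depends on the position of the additional
derivatives rather than on their number. Take the case $q=d=2$ discussed in
\cite[Section 7]{vdG}, where Vitali total variation misses four derivatives. Adding
$\partial_1^3\partial_2$ and $\partial_1^4$ leaves the order of the entropy unchanged. Adding
$\partial_1^3\partial_2$ and $\partial_1\partial_2^3$ brings the log-exponent down to zero.
From dimension three on there is an intermediate case, in which the first log-term of
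(\ref{vitali.equation}) loses one power and the second is replaced by its square root.

We have treated only periodic functions orthogonal to the null space of $D^\q$. We have not
determined the powers of $\log\log(1/\epsilon)$ in Theorem \ref{exponent.theorem}. For $d\ge4$
our results do not cover all $S$. An example left open is $d=4$ with
$\V(S)=\spn(e_1-e_2,e_3-e_4)$.

\section{Proof of Theorem \ref{lower.theorem}}\label{prooflower.section}

We prove part (i), and list the changes for part (ii) in Subsection \ref{vertex.section}. The
first lemma reduces the problem to finding a random function that is strongly correlated with a
Gaussian field but only weakly with an independent copy of it.

\begin{lemma}\label{test.lemma}
Let $G$ be a centered Gaussian element of $L_2$, let $f$ be a random element of $\mathcal C$,
and let $G'$ be a copy of $G$ independent of $f$. Then for all $\epsilon>0$
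$$\E\langle f,G\rangle\le2\epsilon\sqrt{\E\|f\|_S^2\;\E\|G\|_2^2}
+C\sqrt{\E\langle f,G'\rangle^2\,\bigl(1+\Ent(\epsilon,\F_S)\bigr)}.$$
\end{lemma}

\begin{proof}
For non-random $u$ put $\sigma(u)^2:=\E\langle u,G\rangle^2$. Cover $\F_S$ by
$\exp\Ent(\epsilon,\F_S)$ compact sets of diameter at most $2\epsilon$, and let $u_i$ minimize
$\sigma$ on the $i$-th set. The variable $\Xi:=\max_i|\langle u_i,G\rangle|/\sigma(u_i)$, with
$0/0:=0$, satisfies $\E\Xi^2\lesssim1+\Ent(\epsilon,\F_S)$. For all $u\in\F_S$ we have
$\langle u,G\rangle\le2\epsilon\|G\|_2+\sigma(u)\Xi$. By homogeneity,
$\langle f,G\rangle\le2\epsilon\|f\|_S\|G\|_2+\sigma(f)\Xi$. Now apply the Cauchy--Schwarz
inequality.
\end{proof}

\subsection{The construction}

Write points as $(x,y)$ with $x=(x_1,x_2)$ and $y=(y_3,\ldots,y_d)$. Put $r:=2q$ and
$D_y:=\partial_3^q\cdots\partial_d^q$. Every face of a polytope is exposed, so there is
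$\theta\in\R^d$ with $\theta_1=\theta_2$ and
\begin{equation}\label{theta.equation}
(\alpha-\q)\cdot\theta\le-6qd\qquad\text{for all }\alpha\in S\setminus S_2.
\end{equation}
After adding a multiple of $(1,\ldots,1)$ we may assume that all $\theta_i\ge3$. Let $T$ be a
large integer and
$$L:=\lceil\sqrt T\rceil,\qquad\Lambda_i:=16^{\theta_iT},\qquad
N:=16^{2T}\prod_{i=1}^d\Lambda_i,\qquad J:=T^{d-3}.$$
For $t\in[1:T]$ let
$$\lambda_t:=4^t\Lambda_1,\qquad v_t:=L/\lambda_t^2,\qquad
\mathcal K_t:=\{k=(k_3,\ldots,k_d)\in\Nat_0^{d-2}:|k|=2T-t\}.$$
Then $|\mathcal K_t|\asymp J$, and $\lambda_t^2\prod_{i\ge3}\Lambda_i16^{k_i}=N$ for
$k\in\mathcal K_t$. Directions are indexed by $l\in[-2T:2T]$. Define
$$A_{t,l}x:=\lambda_t\,(x_1+lx_2/L,\ x_2/L),\qquad P_{t,l}:=A_{t,l}^{-1}[-1,1]^2.$$
The parallelogram $P_{t,l}$ has area $4v_t$ and diameter $O(T16^{-3T})$. Functions with such
small supports are also regarded as functions on the torus.

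Fix a smooth, even, positive definite function $\kappa$ on $\R$, supported in $(-1,1)$, with
$\kappa(0)=1$ and $\int\kappa=0$. The normalized autocorrelation of an odd bump will do. Put
$K(u):=\kappa(u_1)\kappa(u_2)$, and fix $\psi\in C_c^\infty((-1,1)^2)$ with
$\int K\,\partial_1^r\psi=1$. This is possible because $\partial_1^rK\not\equiv0$. Let
$$\psi_{t,l}:=v_t^{-1}\lambda_t^{-r}\,\psi\circ A_{t,l},\qquad
c_t(y):=\frac1{|\mathcal K_t|}\sum_{k\in\mathcal K_t}\prod_{i=3}^d\kappa(\Lambda_i16^{k_i}y_i).$$
Let $g_{t,l}$ be independent centered stationary Gaussian fields on $\Tor^d$ with covariance
functions $K(A_{t,l}x)\,c_t(y)$. Split $\Tor^{d-2}$ into $M$ cells of equal measure, where
$M=M(T)$ will be taken very large. Let $\phi_0(y)$ be constant on each cell, with values that
are uniform on $[1:L]$ and independent of each other and of the fields.

Write $\partial:=\partial_1$ and $\bar\partial:=L\partial_2$. Starting from $F_0:=0$ and
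$\rho_0:=1$, define for $t\in[1:T]$
\begin{align*}
a_{t,l}(z,y)&:=\inf_{x\in z+P_{t,l}}\rho_{t-1}(x,y)\,\ind\{|\phi_{t-1}(x,y)-l|\le2\},\\
\Delta_t(x,y)&:=\beta\sum_l\int_{\Tor^2}\psi_{t,l}(x-z)\,a_{t,l}(z,y)\sign g_{t,l}(z,y)\,dz,\\
F_t&:=F_{t-1}+\Delta_t,\qquad\rho_t:=1+\partial^rF_t,\qquad
\phi_t:=\frac{\phi_0+\partial^{r-1}\bar\partial F_t}{\rho_t}.
\end{align*}
Here $\beta>0$ is a small constant. The function $\rho_t$ plays the role of the Riesz product,
and $\phi_t/L$ is its current direction. Both are smooth in $x$.

\begin{lemma}\label{path.lemma}
If $\beta$ is small enough, independently of $T$, the following hold at every point.
\begin{itemize}
\item[\rm(a)] $\frac12\le\rho_t/\rho_{t-1}\le2$ and $|\phi_t-\phi_{t-1}|\le1$. In particular
$\rho_t>0$, so the recursion is well defined.
\item[\rm(b)] $a_{t,l}\ge\frac12\rho_{t-1}\ind\{|\phi_{t-1}-l|\le1\}$.
\item[\rm(c)] For $j\in[0:r]$ we have
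$\partial^{r-j}\bar\partial^jF_T=\rho_T\phi_T^j-\phi_0^j+R_j$, where $R_0=R_1=0$ and
$$|R_j|\lesssim\sum_{t=0}^{T-1}\rho_t(1+|\phi_t|)^{j-2},\qquad j\ge2.$$
\end{itemize}
\end{lemma}

\begin{proof}
In the coordinates $u=A_{t,l}x$, the operators $\partial$ and $\bar\partial-l\partial$ are
$\lambda_t\,\partial/\partial u_1$ and $\lambda_t\,\partial/\partial u_2$. Suppose that
$\rho_{t-1}>0$. A pair $(z,l)$ contributes to the derivatives of $\Delta_t$ at $(x,y)$ only if
$x\in z+P_{t,l}$. In that case
$a_{t,l}(z,y)\le\rho_{t-1}(x,y)\ind\{|\phi_{t-1}(x,y)-l|\le2\}$, so at most five values of $l$
occur. Hence, for every number $\varphi$ and $i+j\le r+1$,
\begin{equation}\label{basic.equation}
|\partial^i(\bar\partial-\varphi\partial)^j\Delta_t|\le
C\beta\,\lambda_t^{i+j-r}\,(1+|\varphi-\phi_{t-1}|)^j\,\rho_{t-1},
\end{equation}
with $C$ independent of $\beta$. In the rest of the proof $\varphi$ is the value of
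$\phi_{t-1}$ at the point under consideration. It is treated as a constant when
differentiating.

(a) By definition,
\begin{equation}\label{increments.equation}
\rho_t-\rho_{t-1}=\partial^r\Delta_t,\qquad
\rho_t(\phi_t-\varphi)=\partial^{r-1}(\bar\partial-\varphi\partial)\Delta_t.
\end{equation}
Both right-hand sides are at most $C\beta\rho_{t-1}$ in absolute value. The claim follows by
induction.

(b) For $D\in\{\partial,\bar\partial-\varphi\partial\}$,
$$D\rho_{t-1}=\sum_{s<t}D\partial^r\Delta_s,\qquad
\rho_{t-1}D\phi_{t-1}=\sum_{s<t}D\partial^{r-1}(\bar\partial-\varphi\partial)\Delta_s.$$
By (\ref{basic.equation}) and (a), both sums are bounded in absolute value by
$$C\beta\sum_{s<t}4^{s-t}\lambda_t\,(1+t-s)^2\,2^{t-s}\rho_{t-1}
\le C'\beta\lambda_t\rho_{t-1}.$$
So in the coordinates $u=A_{t,l}(x-z)$ the gradients of $\log\rho_{t-1}$ and $\phi_{t-1}$ have
norm at most $C\beta(1+|\phi_{t-1}-l|)$. Suppose that $|\phi_{t-1}(z,y)-l|\le1$, and apply
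Gronwall's inequality on the segments from $0$ to $u\in[-1,1]^2$. For small $\beta$ it gives
$|\phi_{t-1}-l|\le2$, and then $\rho_{t-1}\ge\rho_{t-1}(z,y)/2$, on all of $z+P_{t,l}$.

(c) For $j\le1$ this is the definition. For $j\ge2$, expand
$\bar\partial^j=(\varphi\partial+(\bar\partial-\varphi\partial))^j$. By
(\ref{basic.equation}) and (\ref{increments.equation}),
$$\partial^{r-j}\bar\partial^j\Delta_t=\varphi^j(\rho_t-\rho_{t-1})
+j\varphi^{j-1}\rho_t(\phi_t-\varphi)+O\bigl(\rho_{t-1}(1+|\varphi|)^{j-2}\bigr).$$
By Taylor's formula and (a), $\rho_t\phi_t^j-\rho_{t-1}\varphi^j$ has the same expansion. Sum
over $t$.
\end{proof}

From now on $\beta$ is fixed.

\begin{lemma}\label{law.lemma}
The following hold at every point and for every $t\in[0:T]$.
\begin{itemize}
\item[\rm(a)] $\E\rho_t=1$, $\ \E\rho_t\ind\{|\phi_t|\le3L\}\ge3/4$, and
$\E\rho_t(1+|\phi_t|)^j\lesssim L^j$ for $j\in[0:2r]$.
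\item[\rm(b)] For $u\ge1$, the numbers $p_l:=\E\rho_t\ind\{|\phi_t-l|\le u\}$ do not depend on
the point, and $\sum_lp_l^2\le(2u+1)^2/L$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The signs used in step $t$ are centered and independent of the earlier steps. So at a fixed
point, $\rho_t$ and $\rho_t\phi_t$ are martingales. Under the probability measure with density
$\rho_T$, the process $\phi_t$ is therefore a martingale. It starts in $[1,L]$ and makes
$T\le L^2$ steps of size at most one. The claims follow from the inequalities of Chebyshev and
Azuma.

(b) For fixed $y$ the recursion involves only $\phi_0(y)$ and the fields $g_{s,l}(\cdot,y)$.
Their law is translation invariant and does not depend on $y$. This gives the first assertion,
and we may take $x=0$. The values at $x=0$ involve the fields only in a small neighborhood of
$0$. Moreover $|\phi_s|\le L+T$, so that directions $|l|>2T$ would never be used. We may thus
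run the recursion on $\R^2$, with all $l\in\Z$.

Let $\Sigma x:=(x_1+x_2/L,x_2)$. Then $A_{s,l}\Sigma=A_{s,l+1}$, and
$$\partial(F\circ\Sigma)=(\partial F)\circ\Sigma,\qquad
\bar\partial(F\circ\Sigma)=(\bar\partial F+\partial F)\circ\Sigma.$$
The fields $\tilde g_{s,l+1}:=g_{s,l}\circ\Sigma$ have the same joint law as the original ones.
By induction, the recursion driven by them and started at $\phi_0+1$ produces
$F_s\circ\Sigma$, $\rho_s\circ\Sigma$ and $\phi_s\circ\Sigma+1$. As $\Sigma0=0$, the pair
$(\rho_t,\phi_t-\phi_0)$ at $x=0$ is independent of $\phi_0(y)$. Since $\phi_0(y)$ is uniform on
$[1:L]$, we get $p_l\le(2u+1)/L$. Finally, $\sum_lp_l\le2u+1$.
\end{proof}

\subsection{Correlation with the Gaussian field}

Put $\mu:=\rho_T-1=\partial^rF_T$ and $g:=\sum_{t=1}^T\sum_{|l|\le3L}g_{t,l}$. Let $g'$ be a
copy of $g$ independent of everything else.

\begin{lemma}\label{correlation.lemma}
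We have $\E\langle\mu,g\rangle\gtrsim T$. If $M$ is large enough, then also
$\E\langle\mu,g'\rangle^2\lesssim T/(JN)$.
\end{lemma}

\begin{proof}
Let $\eta_{t,l}:=\partial^r\psi_{t,l}=v_t^{-1}(\partial_1^r\psi)\circ A_{t,l}$. Then
$\mu=\beta\sum_{t,l}\eta_{t,l}*(a_{t,l}\sign g_{t,l})$, with convolution in $x$. The field
$g_{t,l}$ is independent of the collection formed by $a_{t,l}$ and all the other fields. Also
$\E[g_{t,l}(x,y)\sign g_{t,l}(z,y)]=\sqrt{2/\pi}\,K(A_{t,l}(x-z))$. By the normalization of
$\psi$, Lemma \ref{path.lemma}(b) and Lemma \ref{law.lemma}(a),
$$\E\langle\mu,g\rangle=\beta\sqrt{2/\pi}\sum_t\sum_{|l|\le3L}\E\int a_{t,l}
\ge\tfrac38\beta\sqrt{2/\pi}\;T.$$

For the second claim let $\zeta_{t,l}(z,y):=\int\eta_{t,l}(x-z)g'(x,y)\,dx$. Then
$\langle\mu,g'\rangle=\beta\sum_{t,l}\langle a_{t,l}\sign g_{t,l},\zeta_{t,l}\rangle$, and the
terms are uncorrelated. The signs of two standard Gaussians with correlation $c$ have
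correlation $\frac2\pi\arcsin c$, which is at most $|c|$ in absolute value. Therefore
\begin{multline}\label{second.equation}
\E\langle\mu,g'\rangle^2\le\beta^2\sum_{t,l}\int_{z-z'\in P_{t,l}}|c_t(y-y')|\;
\E[a_{t,l}(z,y)a_{t,l}(z',y')]\\
\times\bigl|\E[\zeta_{t,l}(z,y)\zeta_{t,l}(z',y')]\bigr|\,dz\,dz'\,dy\,dy'.
\end{multline}
We estimate the three factors in turn.

\emph{The factor $c_t$.} For $i\ge3$ let $b_i$ be the largest integer $b\le2T$ with
$\Lambda_i16^b|y_i-y_i'|\le1$, distances being taken on $\Tor$. The term $k$ in $c_s(y-y')$
vanishes unless $k_i\le b_i$ for all $i$. Hence only the sets
$$Y_{t,j}:=\{(y,y'):\ b\in\Nat_0^{d-2},\ |b|=2T-t+j\},\qquad j\ge0,$$
contribute to the $t$-th term of (\ref{second.equation}). There are $O(J)$ possible vectors $b$
with a given sum, so $Y_{t,j}$ has measure
\begin{equation}\label{measure.equation}
|Y_{t,j}|\lesssim J\,16^{-(2T-t+j)}\prod_{i\ge3}\Lambda_i^{-1}=\frac{JL}{16^jv_tN}.
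\end{equation}
On $Y_{t,j}$, a term $k$ contributing to $c_s$ has $b-k\in\Nat_0^{d-2}$ and $|b-k|=j+s-t$.
Thus
\begin{equation}\label{c.equation}
|c_s(y-y')|\lesssim(1+j+|s-t|)^d/J\ \text{ for all }s,\qquad
c_s(y-y')=0\ \text{ for }s<t-j.
\end{equation}

\emph{The factor with $a_{t,l}$.} Let $(y,y')\in Y_{t,j}$, with $y$ and $y'$ in different cells,
and put $s_0:=\max(t-1-j,0)$. By (\ref{c.equation}), the recursions at $y$ and at $y'$ are
independent up to step $s_0$. By Lemma \ref{path.lemma}(a),
$a_{t,l}\le2^j\rho_{s_0}\ind\{|\phi_{s_0}-l|\le j+2\}$. Lemma \ref{law.lemma}(b) now gives, for
all $z$ and $z'$,
\begin{equation}\label{a.equation}
\E[a_{t,l}(z,y)a_{t,l}(z',y')]\le4^jp_l^2,\qquad\text{where }\sum_lp_l^2\le(2j+5)^2/L.
\end{equation}

\emph{The factor with $\zeta_{t,l}$.} It is at most $\sum_s|c_s(y-y')|V_s$, where
$$V_s:=\int_{\R^2}|\hat\eta_{t,l}(\xi)|^2\,v_s\,\hat\kappa\Bigl(\frac{\xi_1}{\lambda_s}\Bigr)
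\sum_{|l'|\le3L}\hat\kappa\Bigl(\frac{L\xi_2-l'\xi_1}{\lambda_s}\Bigr)\,d\xi.$$
We may use the Fourier transform on $\R^2$ here because all supports are small. We have
$0\le\hat\kappa(u)\lesssim\min(|u|,|u|^{-2r})$, and
$\sum_{l'}\hat\kappa(w-l'u)\lesssim1+1/|u|$ uniformly in $w$. So the weight multiplying
$|\hat\eta_{t,l}|^2$ is $\lesssim v_s\min(1,|\xi_1/\lambda_s|^{-2r})$. Substituting
$\xi=A_{t,l}^{\top}u$, so that $\xi_1=\lambda_tu_1$, gives
\begin{align}
V_s&\lesssim\frac{v_s}{v_t}\int|u_1|^{2r}|\hat\psi(u)|^2
\min\bigl(1,|u_1\lambda_t/\lambda_s|^{-2r}\bigr)\,du\notag\\
&\lesssim\frac{v_s}{v_t}\min\bigl(1,(\lambda_s/\lambda_t)^{2r}\bigr)\le16^{-|s-t|}.
\label{V.equation}
\end{align}
By (\ref{c.equation}), this factor is therefore $\lesssim(1+j)^d/J$ on $Y_{t,j}$.

The pairs $(y,y')$ lying in a common cell have measure $1/M$, and the integrand in
(\ref{second.equation}) is bounded independently of $M$. For large $M$ these pairs thus
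contribute at most $T/(JN)$. The other pairs contribute at most a constant times
$$\sum_{t=1}^T\sum_{j\ge0}v_t\cdot\frac{JL}{16^jv_tN}\cdot\frac{4^j(2j+5)^2}{L}\cdot
\frac{(1+j)^{2d}}{J^2}\lesssim\frac T{JN}.$$
This proves the lemma.
\end{proof}

\begin{proof}[Finishing the proof of Theorem \ref{lower.theorem}{\rm(i)}]
It remains to integrate in $y$ and to control the derivatives in $S\setminus S_2$. Let $\chi$
be smooth, even and non-increasing on $[0,\infty)$, with $\chi=1$ on $[-1,1]$ and $\chi=0$
outside $[-2,2]$. Let $\Pi$ be the Fourier multiplier with symbol $\prod_{i=1}^d\Pi_i(\xi_i)$,
where
$$\Pi_i(\xi_i):=\chi\bigl(16^{-3T}\xi_i/\Lambda_i\bigr)
-\chi\bigl(16^{3T}\xi_i/\Lambda_i\bigr)\in[0,1].$$
For $|j|\le qd$, the multiplier $\xi_i^j\Pi_i(\xi_i)$ has norm
$\lesssim\Lambda_i^j16^{3T|j|}$ on $L_1$. For $j=0$ this is clear. For $j\ne0$, split $\Pi_i$
into dyadic pieces and sum a geometric series. Define
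$$f:=D_y^{-1}\Pi F_T\in\mathcal C,\qquad G:=(-1)^{qd}\,\partial^rD_y\,g,$$
so that $\langle f,G\rangle=\langle\mu,\Pi g\rangle$. We bound the four quantities in Lemma
\ref{test.lemma}.

First, $\rho_t>0$ and $\int\rho_t=1$. Hence
$\E\bigl(\int\rho_t(1+|\phi_t|)^j\bigr)^2\le\E\int\rho_t(1+|\phi_t|)^{2j}\lesssim L^{2j}$. By
Lemma \ref{path.lemma}(c) and Minkowski's inequality,
$$\bigl(\E\|\partial_1^{r-j}\partial_2^jF_T\|_1^2\bigr)^{1/2}\lesssim
L^{-j}(L^j+TL^{j-2})\le2,\qquad j\in[0:r].$$
For $\alpha\in S_2$ we have $D^\alpha f=\Pi\,\partial_1^{\alpha_1}\partial_2^{\alpha_2}F_T$.
For $\alpha\in S\setminus S_2$ we have
$D^\alpha f=D^{\alpha-\q}\Pi\,\partial_1^q\partial_2^qF_T$, and by (\ref{theta.equation}) the
operator $D^{\alpha-\q}\Pi$ has norm $\lesssim16^{T(\alpha-\q)\cdot\theta+6qdT}\le1$ on $L_1$.
It follows that $\E\|f\|_S^2\lesssim1$.

Second, differentiating the covariances gives $\E\|G\|_2^2\lesssim TLN^{2q}$.

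Third, $g'$ is stationary and the symbol of $\Pi$ lies in $[0,1]$. So
$\E\langle f,G'\rangle^2\le\E\langle\mu,g'\rangle^2\lesssim T/(JN)$.

Fourth, consider the spectral measure of $g_{t,l}$ for $|l|\le3L$, which is a probability
measure on $\Z^d$. Under it, $\xi_i$ has second moment $\lesssim(\Lambda_i16^{2T})^2$. The mass
of each value of $\xi_i$ is at most the $L_1$-norm of the covariance along the $i$-th axis,
hence at most $2L/\Lambda_i$. So the set where the symbol of $\Pi$ differs from one has mass
$\lesssim16^{-2T}$, and $\E\|g-\Pi g\|_2^2\lesssim TL16^{-2T}$. Since $|\mu|\le2^T$, we get
$\E\langle f,G\rangle=\E\langle\mu,g\rangle+O(1)\gtrsim T$.

Lemma \ref{test.lemma} now yields
$$T\lesssim\epsilon\sqrt{TL}\,N^q+\sqrt{\frac T{JN}\bigl(1+\Ent(\epsilon,\F_S)\bigr)}.$$
For a small constant $c$ and all large $T$ we conclude that
\begin{equation}\label{final.equation}
\Ent(\epsilon_T,\F_S)\gtrsim TJN,\qquad\epsilon_T:=cN^{-q}\sqrt{T/L}.
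\end{equation}
Here $T\asymp\log(1/\epsilon_T)$, $TJ=T^{d-2}$ and $N\asymp\epsilon_T^{-1/q}T^{1/(4q)}$. As
$\epsilon_{T+1}\asymp\epsilon_T$, monotonicity extends the bound to all small $\epsilon$.
\end{proof}

\subsection{The case of a vertex}\label{vertex.section}

For part (ii) take $x=x_1$, $y=(y_2,\ldots,y_d)$ and $r=q$, and choose $\theta$ such that
(\ref{theta.equation}) holds on $S\setminus\{\q\}$. Put $L=1$, $J=T^{d-2}$,
$\lambda_t=16^t\Lambda_1$ and $v_t=1/\lambda_t$, with $\mathcal K_t\subset\Nat_0^{d-1}$. There
is a single direction $l=0$, with $A_{t,0}x=\lambda_tx$, $K=\kappa$ and
$\psi\in C_c^\infty(-1,1)$. Omit $\bar\partial$, $\phi_t$ and all indicators involving
$\phi_t$.

The proof of Lemma \ref{path.lemma} gives $\frac12\le\rho_t/\rho_{t-1}\le2$ and
$a_{t,0}\ge\rho_{t-1}/2$. Its part (c) is replaced by
$\|\partial^qF_T\|_1=\|\rho_T-1\|_1\le2$, and Lemma \ref{law.lemma} by $\E\rho_t=1$. The bounds
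(\ref{measure.equation})--(\ref{V.equation}) remain valid, with $p_0=1$, with products over
$i\ge2$, and with $V_s=\int_\R|\hat\eta_{t,0}(\xi)|^2v_s\hat\kappa(\xi/\lambda_s)\,d\xi$. So
(\ref{final.equation}) holds again. Now $TJ=T^{d-1}$ and
$N\asymp\epsilon_T^{-1/q}T^{1/(2q)}$, which proves part (ii). \qed

\section{Proof of Theorem \ref{sharp.theorem}}\label{proofsharp.section}

For $s\in\Nat_0^d$ let
$\Gamma(s):=\{\xi\in\Z^d:2^{s_i}\le|\xi_i|<2^{s_i+1}\text{ for all }i\}$. This set has
$2^{|s|+d}$ elements. For finite $B\subset\Nat_0^d$, let $W_B$ be a standard Gaussian vector in
the space of real functions with spectrum in $\Gamma(B):=\bigcup_{s\in B}\Gamma(s)$, and put
$$\W_\epsilon(B):=\E\sup\{\langle W_B,f\rangle:f\in\F_S,\ \|f\|_2\le\epsilon\}.$$
For infinite $B$ take the supremum over finite subsets. Then $\W_\epsilon$ is monotone and
countably subadditive. We write $\W:=\W_\infty\ge\W_\epsilon$ and $w_n:=2^{-(q-1/2)n}$.

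\begin{lemma}\label{local.lemma}
Let $a,b,\tau\ge0$ and $\epsilon_n:=2^{-qn}n^\tau$. Suppose that for all large $n$ there is a
finite set $B_n\subset\Nat_0^d$ with
$$|\Gamma(B_n)|\lesssim2^nn^a\log^{2b}n,\qquad
\W_{\epsilon_n}(B_n^c)\lesssim w_nn^{a/2+\tau}\log^bn.$$
Then $\Ent(\epsilon,\F_S)\lesssim
\epsilon^{-1/q}\log^{a+\tau/q}(1/\epsilon)\,(\log\log(1/\epsilon))^{2b}$.
\end{lemma}

\begin{proof}
A subset of $\F_S$ of diameter at most $2\epsilon_n$ lies in a translate of
$2\{f\in\F_S:\|f\|_2\le\epsilon_n\}$. Cover the projections of this set onto the frequencies
inside and outside $\Gamma(B_n)$ by balls of radius $\epsilon_{n+1}/2\asymp\epsilon_n$. The
volume bound for the first projection and Sudakov's inequality for the second give
$$\Ent(\epsilon_{n+1},\F_S)-\Ent(\epsilon_n,\F_S)\lesssim
|\Gamma(B_n)|+\W_{\epsilon_n}(B_n^c)^2/\epsilon_n^2\lesssim2^nn^a\log^{2b}n.$$
Sum over $n$ and use $2^n=\epsilon_n^{-1/q}n^{\tau/q}$.
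\end{proof}

We will repeatedly use the following standard bound. Let $Z$ be a centered Gaussian
trigonometric polynomial of degree at most $2^{n+2}$ in at most $d$ variables, with values in a
finite-dimensional space with a seminorm $\|\cdot\|_*$. Suppose that at each point $u$ we have
$\E\|Z(u)\|_*\le M$, and that every linear functional of norm at most one, applied to $Z(u)$,
has variance at most $\sigma^2$. Then
\begin{equation}\label{sup.equation}
\E\sup_u\|Z(u)\|_*\lesssim M+\sigma\sqrt{n+1}.
\end{equation}
The same holds for the maximum over $2^{O(n)}$ such polynomials. Indeed, by Bernstein's
inequality it suffices to consider a grid of $2^{O(n+1)}$ points, and there Gaussian
concentration and a union bound apply.

We also need the following form of the Leighton--Shor theorem, see
\cite[Proposition 2.2 and equation (11)]{DW}. If $\zeta_v$, $v\in[-M:M]^2$, are independent
standard Gaussians and $M\ge2$, then
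\begin{equation}\label{LS.equation}
\E\max_A\frac{|\sum_{v\in A}\zeta_v|}{|\partial A|}\le C\log^{3/4}M.
\end{equation}
The maximum is over the non-empty connected subsets of $[-M:M]^2$, and $\partial A$ is the edge
boundary in $\Z^2$. Splitting into components shows that connectedness can be dropped. For
functions on $\Tor^2$ define
$$\|g\|_*:=\sup\Bigl\{\langle g,u\rangle:\ u\text{ smooth},\ \int u=0,\
\|\partial_1u\|_1+\|\partial_2u\|_1\le1\Bigr\}.$$
By the Sobolev--Poincar\'e inequality, the functions $u$ in this supremum have
$\|u\|_2\lesssim1$.

\begin{lemma}\label{LS.lemma}
Let $g$ be a centered stationary Gaussian field on $\Tor^2$ with spectrum in $[-M:M]^2$,
$M\ge2$, and with $\E|\hat g(\xi)|^2\le1$ for all $\xi$. Then $\E\|g\|_*\lesssim\log^{3/4}M$.
\end{lemma}

\begin{proof}
Put $R:=4M+1$ and split $\Tor^2$ into $R^2$ squares indexed by $v\in[-2M:2M]^2$. Let $\zeta$
equal $R\zeta_v$ on the square $v$. For $u$ as above let $u_v$ be its average on that square,
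and put $u_v:=0$ for the other $v\in\Z^2$. The sum of $|u_v-u_{v'}|$ over adjacent pairs inside
the box is $\lesssim R$. The first and last entries of a row or column are bounded by its mean
absolute value plus its variation. So the pairs at the boundary contribute
$\lesssim R(\|u\|_1+1)\lesssim R$ as well. Decompose $(u_v)$ into level sets in
$\langle\zeta,u\rangle=R^{-1}\sum_v\zeta_vu_v$. Then (\ref{LS.equation}) gives
$\E\|\zeta\|_*\lesssim\log^{3/4}M$.

Let $V$ be the de la Vall\'ee Poussin operator, whose symbol is one on $[-M:M]^2$ and zero
outside $[-2M:2M]^2$. It is bounded on $L_1$, so $\|V\zeta\|_*\lesssim\|\zeta\|_*$. The field
$V\zeta$ is stationary, and its Fourier coefficients on $[-M:M]^2$ have variance at least
$(2/\pi)^4$. Hence $(\pi/2)^2V\zeta$ has the law of $g$ plus an independent centered field.
Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Finishing the proof of Theorem \ref{sharp.theorem}]
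Put $p(s):=|s|+|s_1-s_2|/(2q-1)$ and $B_n:=\{s:p(s)\le n\}$. Summing over the values of
$s_1-s_2$ gives $|\Gamma(B_n)|\lesssim2^nn^{d-2}$.

Consider $B:=\{s:n<p(s)\le n+1,\ s_1\ge s_2\}$. For $f\in\F_S$, the function
$u:=D^{\q-e_2}f$ has mean zero in $x=(x_1,x_2)$ and satisfies
$\|\partial_1u\|_1+\|\partial_2u\|_1\le2$. Hence
$$\langle W_B,f\rangle=\langle g,u\rangle\le2\sup_y\|g(\cdot,y)\|_*,$$
where $g$ is a stationary Gaussian field whose coefficients on $\Gamma(s)$, $s\in B$, have
variance $\lesssim2^{-2q|s|+2s_2}$. For fixed $y$, each Fourier coefficient of $g(\cdot,y)$ has
variance at most a constant times
$$\sum_{s_3,\ldots,s_d}2^{|s|-s_1-s_2}\,2^{-2q|s|+2s_2}
=\sum_{s_3,\ldots,s_d}2^{-(2q-1)p(s)}\lesssim n^{d-3}w_n^2.$$
The sums run over the $s\in B$ with given $s_1$ and $s_2$. Apply (\ref{sup.equation}) to
$y\mapsto g(\cdot,y)$, using Lemma \ref{LS.lemma} for the mean and the Sobolev--Poincar\'e
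inequality for the variance. This gives
$$\W(B)\lesssim w_nn^{(d-3)/2}(n^{3/4}+n^{1/2})\lesssim w_nn^{(d-2)/2+1/4}.$$
The case $s_1<s_2$ is symmetric. Since $w_n$ decays geometrically, $\W(B_n^c)$ obeys the same
bound. Now use Lemma \ref{local.lemma} with $a=d-2$, $\tau=1/4$ and $b=0$.
\end{proof}

\section{Proof of Theorem \ref{exponent.theorem}}\label{proofexponent.section}

Let $h(s):=\max_{\alpha\in S}(\alpha-\q)\cdot s\ge0$. The set $\operatorname{conv}(S)-\q$
contains a ball of $\V(S)$ around the origin. Therefore
\begin{equation}\label{h.equation}
h(s)\gtrsim\dist(s,\V(S)^\bot),\qquad
\#\{s:|s|=n,\ h(s)\le u\}\lesssim(1+n)^\nu(1+u)^d.
\end{equation}
Writing $f$ in terms of $D^\q f$, or of the derivative at which $h(s)$ is attained, we obtain
from (\ref{sup.equation})
\begin{equation}\label{crude.equation}
\W(B)\lesssim w_n\sqrt{(n+1)|B|},\qquad\W(\{s\})\lesssim w_n2^{-h(s)}\sqrt{n+1},
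\end{equation}
whenever $|s|=n$ and all elements of $B$ have sum $n$. The next lemma improves the first of
these bounds.

\begin{lemma}\label{uchiyama.lemma}
Let $d\ge3$, $k\in\{1,2\}$ and $p\in\Nat$, and suppose that $\q+p(e_i-e_{k+1})\in S$ for
$i\in[1:k]$. Let $B\subset\{s:|s|=n\}$ with $n$ large. Suppose that on $B$ the differences
$o_i:=s_i-s_{k+1}$, $i\in[1:k]$, are constant and non-negative, and that $s_{k+1}$ takes each
value at most $J$ times. Then
$$\W(B)\lesssim w_n\sqrt{Jn}\;n^{(2-k)/4}\log^2n.$$
\end{lemma}

\begin{proof}
Let $L:=\lceil12\log_2n\rceil$. The elements with $s_{k+1}<L$ are handled by
(\ref{crude.equation}). Split the others into $L$ classes according to $s_{k+1}$ modulo $L$. It
suffices to prove the bound for one class, again called $B$, with $\sqrt{\log n}$ in place of
$\log^2n$. Let $B^1,\ldots,B^T$ be the level sets of $s_{k+1}$ in $B$, in increasing order.
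Then $T\le n/L$. For $i\le k+1$ let $s_i^t$ be the value of $s_i$ on $B^t$.

For $f\in\F_S$ put $\mu_0:=D^\q f$ and $\mu_i:=2^{-po_i}D^{\q+p(e_i-e_{k+1})}f$ for
$i\in[1:k]$. Then $\|\mu_i\|_1\le1$ and $\hat\mu_i=m_i\hat\mu_0$, where
$$m_0:=1,\qquad m_i(\xi):=(2^{-o_i}\xi_i/\xi_{k+1})^p.$$
We can write $\langle W_B,f\rangle=2^{d/2}w_n\sqrt J\,\langle g,\mu_0\rangle$ with
$g=\sum_tg_t$. Here the $g_t$ are independent stationary Gaussian fields with spectra
$\Gamma(B^t)$, whose coefficients have variance at most $1/|\Gamma(B^t)|$.

\emph{Step 1: splitting the field.} Let $\Omega$ be an $n^{-2}$-net of the unit sphere of
$\R^{k+1}$ with $|\Omega|\lesssim n^4$. For $\omega\in\Omega$ let $m^\omega(\xi)$ be the
projection of $m(\xi):=(m_0(\xi),\ldots,m_k(\xi))$ onto $\omega^\bot$. Let $b_{t,\omega}$ be the
part of $g_t$ with frequencies satisfying $\|m^\omega(\xi)\|\le n^{-1/2}$. Let $A_{t,\omega}$ be
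the $\R^{k+1}$-valued field with coefficients $\hat g_t\,m^\omega/\|m^\omega\|^2$ at the other
frequencies. Writing $m_i(D)$ for the multiplier with symbol $m_i$, we have
\begin{equation}\label{A.equation}
A_{t,\omega}\cdot\omega=0,\qquad\sum_{i=0}^km_i(D)A_{t,\omega,i}=g_t-b_{t,\omega}.
\end{equation}
For $\delta\ge1/n$, the proportion of $\xi\in\Gamma(B^t)$ with $\|m^\omega(\xi)\|\le\delta$ is
$\lesssim\delta^k$. Indeed, $m$ is bounded on $\Gamma(B^t)$ and $m_0=1$, so any two such
frequencies satisfy $|m_i(\xi)-m_i(\xi')|\lesssim\delta$. Given $\xi_{k+1}$ and the signs, this
confines $\xi_i$ to an interval of length $\lesssim\delta2^{s_i^t}$, and $2^{s_i^t}\ge n$.
Consequently, at every point,
$$\E b_{t,\omega}^2\lesssim n^{-k/2},\qquad\E\|A_{t,\omega}\|^2\lesssim n^{(2-k)/2}\log n.$$
Define
$$Z_1^2:=\Bigl\|\sum_t\max_\omega\|A_{t,\omega}\|^2\Bigr\|_\infty,\qquad
Z_2^2:=\Bigl\|\sum_t\max_\omega b_{t,\omega}^2\Bigr\|_\infty.$$
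There are $|\Omega|^T=2^{O(n)}$ sequences $(\omega_t)$. Apply (\ref{sup.equation}), with the
Euclidean norm, to the vectors $(A_{t,\omega_t})_t$ and $(b_{t,\omega_t})_t$, whose entries are
independent over $t$. We get
$$\E(Z_1+\sqrt nZ_2)\lesssim\sqrt{n\log n}\;n^{(2-k)/4}.$$
It remains to prove the deterministic inequality
$|\langle g,\mu_0\rangle|\lesssim Z_1+\sqrt nZ_2$. By homogeneity we may assume that its
right-hand side equals one. Then $\|A_{t,\omega}\|\le1$ everywhere.

\emph{Step 2: a bounded vector field.} Following \cite{Uch}, we add increments that are almost
orthogonal to the current sum. On the ball $\|U\|\le n$, normalize the functions
$(2-n\dist(U,\R\omega))_+$ to a partition of unity $\chi_\omega(U)$, $\omega\in\Omega$. Their
sum before normalization is at least one, so the Lipschitz constants of the $\chi_\omega$ add up
to $O(n^9)$. Put
$$U_0:=0,\qquad U_t:=U_{t-1}+\sum_\omega\chi_\omega(U_{t-1})A_{t,\omega}.$$
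This is well defined since $\|U_t\|\le t\le n$. By (\ref{A.equation}),
$\|U_t\|^2\le\|U_{t-1}\|^2+4/n+\max_\omega\|A_{t,\omega}\|^2$. Hence $\|U_T\|^2\le5$
everywhere.

Let $[V]_t$ be the maximum over $i\le k+1$ of $2^{-s_i^t}$ times the Lipschitz constant of $V$
in the $i$-th variable. Bernstein's inequality gives $[A_{t,\omega}]_t\lesssim1$, and the
spacing of the levels gives $[V]_t\le n^{-12}[V]_{t-1}$. Thus
$[U_t]_t\le Cn^{-3}[U_{t-1}]_{t-1}+C$. By induction $[U_t]_t\lesssim1$, and so
\begin{equation}\label{slow.equation}
\sum_\omega[\chi_\omega(U_{t-1})]_t\lesssim n^{-3}.
\end{equation}

\emph{Step 3: commutators.} Fix an even function $\Phi\in C_c^\infty((\R\setminus\{0\})^{k+1})$
that equals one where all $|\xi_i|\in[1,2]$. Let
$\Phi_t(\xi):=\Phi\bigl((2^{-s_i^t}\xi_i)_{i\le k+1}\bigr)$. Each symbol $m_i\Phi_t$ is a dilate
of a fixed smooth function with compact support. Estimating with its kernel gives
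$$\|(m_i\Phi_t)(D)(\chi V)-\chi\,(m_i\Phi_t)(D)V\|_\infty\lesssim[\chi]_t\|V\|_\infty,
\qquad i\in[0:k].$$
Take $\chi=\chi_\omega(U_{t-1})$ and $V=A_{t,\omega,i}$, so that $\Phi_t(D)V=V$. Up to errors
$O([\chi]_t)$,
$$\langle\chi V,\mu_i\rangle\approx\langle\Phi_t(D)(\chi V),\mu_i\rangle
=\langle(m_i\Phi_t)(D)(\chi V),\mu_0\rangle\approx\langle\chi\,m_i(D)V,\mu_0\rangle.$$
Sum over $i$, $\omega$ and $t$, and use (\ref{A.equation}) and (\ref{slow.equation}):
$$\langle g,\mu_0\rangle=\sum_{i=0}^k\langle U_{T,i},\mu_i\rangle
+\Bigl\langle\sum_{t,\omega}\chi_\omega(U_{t-1})b_{t,\omega},\mu_0\Bigr\rangle+O(1).$$
The first term is $O(1)$ by Step 2. The second is at most $\sqrt TZ_2\le1$ in absolute value.
\end{proof}

\begin{proof}[Finishing the proof of Theorem \ref{exponent.theorem}]
\emph{Lower bounds.} In case (a) use Theorem \ref{lower.theorem}. In the other cases the
asserted exponent is $\nu$. The set $\{h=0\}$ is the normal cone of $\operatorname{conv}(S)$ at
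$\q$. It is a rational cone of dimension $\nu+1$ containing the line through $(1,\ldots,1)$. It
therefore contains $\gtrsim n^\nu$ points $s\in\Nat_0^d$ with $n-d<|s|\le n$. Every real $f$
with spectrum in the corresponding blocks and with $\|f\|_2\le c2^{-qn}$ belongs to $\F_S$. So
$\F_S$ contains a Euclidean ball of radius $c2^{-qn}$ and dimension $\gtrsim2^nn^\nu$. This
gives $\Ent(\epsilon,\F_S)\gtrsim\epsilon^{-1/q}\log^\nu(1/\epsilon)$.

\emph{Upper bounds.} Let $\tau:=1/4$ in case (a) and $\tau:=0$ otherwise. Put
\begin{align*}
B_n&:=\{s:|s|\le n,\ h(s)\le(d+1)\log_2n+q(n-|s|)\},\\
C_n&:=\{s:|s|=n,\ h(s)\le(d+1)\log_2n\}.
\end{align*}
By (\ref{h.equation}), $|\Gamma(B_n)|\lesssim2^nn^\nu\log^dn$. By the second bound in
(\ref{crude.equation}), the $s$ outside $B_n\cup\bigcup_{j>n}C_j$ contribute $O(w_n)$ to
$\W(B_n^c)$. In view of Lemma \ref{local.lemma} with $a=\nu$, it suffices to show that
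\begin{equation}\label{core.equation}
\sum_{j>n}\W_{\epsilon_n}(C_j)\lesssim w_nn^{\nu/2+\tau}\log^Cn.
\end{equation}
In cases (a)--(c) we bound $\W(C_n)$ by the right-hand side. This is enough, because $w_n$
decays geometrically.

(a) Here $S$ contains $\q+p(e_1-e_2)$ and $\q+p'(e_2-e_1)$ for some $p,p'\in\Nat$. On $C_n$ the
difference $s_1-s_2$ takes $O(\log n)$ values. For each value apply Lemma \ref{uchiyama.lemma}
with $k=1$ and $J=(n+1)^{\nu-1}$, exchanging the first two variables if $s_1<s_2$.

(b) On $C_n$ there are $O(\log^{m-1}n)$ possibilities for the differences between
$s_1,\ldots,s_m$. For each of them, permute the first $m$ variables so that
$s_3\le\min(s_1,s_2)$. Then apply Lemma \ref{uchiyama.lemma} with $k=2$, $p=1$ and
$J=(n+1)^{\nu-1}$.

(c) After a permutation, $\V(S)$ is spanned by $\gamma=(a,b,-a-b)$ with integers $a\ge b\ge1$.
The vector $v:=(a+2b,-2a-b,a-b)$ is orthogonal to $\gamma$ and to $(1,1,1)$. Let
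$L:=\lceil C_0\log n\rceil$, with $C_0$ to be chosen. On $C_n$ we have
$|\gamma\cdot s|\lesssim\log n$. So $C_n$ splits into $O(\log^2n)$ sets $B=\{s^1,\ldots,s^T\}$
with $T\le n$ and $s^{t+1}-s^t\in\Nat Lv$.

For such a set write $\langle W_B,f\rangle=Cw_n\langle g,D^\q f\rangle$ with $g=\sum_tg_t$,
where the $g_t$ are independent, have spectra $\Gamma(s^t)$, and have pointwise variance at most
one. By (\ref{sup.equation}), $Z:=\|\sum_tg_t^2\|_\infty^{1/2}$ satisfies $\E Z\lesssim\sqrt n$.
Expand
$$U:=\prod_t(1+\mathrm ig_t/Z)=1+\mathrm ig/Z+R.$$
Then $\|U\|_\infty\le e^{1/2}$ and $\|R\|_\infty\lesssim\sqrt n$. Each term of $R$ is a product
of at least two of the fields. If $t$ is the largest index in this product, its frequencies
satisfy
$$|\xi_1|\ge2^{s_1^t-1},\qquad|\xi_2|\ge2^{s_2^t+L-1},\qquad|\xi_3|\le2n\,2^{s_3^t}.$$
Decompose $D^\q f$ by a smooth dyadic partition of unity in each frequency variable. The piece
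with $|\xi_i|\asymp2^{s_i}$ has $L_1$-norm $\lesssim2^{-h(s)}$. Only $O(n^3)$ pieces meet the
spectrum of $R$, and for these $\gamma\cdot s\ge L-O(\log n)$, with a constant independent of
$C_0$. By (\ref{h.equation}) we can choose $C_0$ such that all of them have
$2^{-h(s)}\le n^{-4}$. Then $|\int R\,D^\q f|\lesssim1$, and hence
$|\langle g,D^\q f\rangle|\lesssim Z$. Thus $\W(C_n)\lesssim w_n\sqrt n\log^2n$, as required for
$\nu=1$.

(d) Here $|C_j|\lesssim\log^dj$. By (\ref{crude.equation}), the terms of (\ref{core.equation})
with $j>n+2\log_2n$ add up to $O(w_n)$. Now let $n<|s|=j\le n+2\log_2n$, and let $f\in\F_S$ with
$\|f\|_2\le\epsilon_n=2^{-qn}$. Write $\langle W_{\{s\}},f\rangle=Cw_j\langle g,u\rangle$, where
$g$ has pointwise variance at most one and $u$ is obtained from $D^\q f$ by a smooth dyadic
frequency cut-off equal to one on $\Gamma(s)$. Then $\|u\|_1\lesssim1$ and
$\|u\|_2\lesssim2^{qj}\epsilon_n\le n^{2q}$. Hence
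$$\langle g,u\rangle\lesssim\log n+n^{2q}\,\bigl\|g\,\ind\{|g|>\log n\}\bigr\|_2.$$
The last term has bounded expectation, so $\W_{\epsilon_n}(\{s\})\lesssim w_j\log n$. Summing
over $s$ proves (\ref{core.equation}).
\end{proof}

\end{document}
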